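\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\os}{\omega_\star}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\allowdisplaybreaks

\title{Event-Triggered Regulation of Linearized Mixed-Autonomy Traffic: The Exact Trade-Off Between Decay Rate and Control Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ramp metering signals are held constant between updates, and this limits how fast congestion can be removed. This paper determines the limit for the linearized mixed-autonomy Aw-Rascle-Zhang (ARZ) model. The analysis covers linear hyperbolic partial differential equations (PDEs) with smooth coefficients, $n$ distinct downstream speeds and one actuated upstream wave, with couplings of any size. The boundary reflections define a critical rate $\os$. For every rate $0<\omega<\os$, a periodic event-triggered controller using one inlet measurement achieves global exponential stability in $L^2$ with a uniform dwell-time. A second controller achieves any rate $\omega>0$ without Zeno behavior. For $\omega>\os$ and initial states in the Sobolev space $H^\alpha$, $\alpha>0$, its number of updates grows with exponent at most $(\omega-\os)/\min\{\alpha,1\}$. For Baire-generic initial states in $H^\alpha$, no piecewise constant input reaches the rate $\omega$ with a smaller exponent. In particular, exponential stabilization with a dwell-time is possible if and only if $\os>0$. The reflection gains of the traffic model are obtained in closed form, and two published spacing policies are found to lie on opposite sides of this condition.
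\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{top-and-go} waves on a freeway can be damped by metering the flow at the end of the congested segment. A metering signal cannot vary continuously, so a design has to balance the speed of regulation against the number of signal changes. This paper computes the best asymptotic balance for a linearized model of a road shared by human-driven vehicles (HVs) and autonomous vehicles (AVs).

\subsection{Mixed-autonomy traffic models and boundary control}
The ARZ model~\cite{aw,hmzhang} extends to several vehicle classes through the notion of area occupancy~\cite{mohan}. In congestion, the linearized two-class model has three waves that travel downstream and one that travels upstream. Backstepping stabilizes such systems in finite time~\cite{dimeglio}, and it was applied to one-class and two-class traffic in~\cite{yu,burkhardt}. Auriol and Di Meglio~\cite{auriol} rewrote linear hyperbolic systems as difference equations with distributed delays. In that form a controller can cancel the distributed terms and leave the boundary reflections untouched. We use both ideas.

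\subsection{Event-triggered control}
Event-triggered control (ETC) changes the input only when a monitored condition is violated. The condition may involve a dynamic variable~\cite{girard} and may be checked periodically~\cite{heemels}. For $2\times2$ hyperbolic PDEs, state-feedback, observer-based, periodic and self-triggered designs are available~\cite{espitia18,espitia20,soma25}, and cascaded roads were treated in~\cite{espitia22}. A trigger based on predictions, with a fixed error margin, appears in~\cite{strecker}. Rathnayake and Diagne~\cite{rath} strengthened exponential convergence to global exponential stability in the $2\times2$ case. The recent observer-based design~\cite{soma26} has the same property. It assumes that the product $a$ of the two reflection coefficients satisfies $|a|\le1/2$, and it certifies decay of the norm at rates below $D^{-1}\ln(1/(2|a|))$, where $D$ is the round-trip time.

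Our starting point is the work of Zhang and Yu~\cite{source} on the $4\times4$ mixed-autonomy model. Their Theorems~2 and~3 state a minimal dwell-time and exponential convergence under full-state ETC. The dwell-time argument assumes a uniform bound on a spatial derivative of the solution at the outlet. The convergence estimate contains an offset due to the dynamic variable, and its rate is reduced by the in-domain couplings. A proof for output feedback and a periodic implementation are left open there.

It is known that holding the input restricts what can be stabilized. Under periodic sampling the unstable part of the plant must be finite-dimensional~\cite{rebarber}, and Logemann~\cite{logemann} characterized the well-posed systems that admit a finite-dimensional sampled-data stabilizer. For bounded control operators, Baloul et al.~\cite{baloul} proved stability of observer-based ETC and gave a system for which a uniform dwell-time is impossible. To our knowledge, the number of updates needed to overcome such an obstruction has not been determined, even for $2\times2$ systems.

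\subsection{Contribution}
We consider linear $(n+1)\times(n+1)$ systems with smooth coefficients, distinct nonzero speeds and one upstream wave. The case $n=3$ contains the plant of~\cite{source}. With the critical rate $\os$ defined in~\eqref{critical}, we prove the following.
\begin{enumerate}
\item Periodic ETC with a single inlet measurement gives global exponential stability and a uniform dwell-time at every rate $0<\omega<\os$. No bound on the in-domain couplings or on derivatives of the solution is needed. For smooth $2\times2$ systems, this covers $|a|<1$ and all rates below $D^{-1}\ln(1/|a|)$.
\item A second, Zeno-free mechanism gives global exponential stability at any rate $\omega>0$, for arbitrary reflections.
\item For $\omega>\os$ and Baire-generic initial states in $H^\alpha$, $\alpha>0$, the least exponential growth rate of the number of updates is exactly
\[
\frac{\omega-\os}{\min\{\alpha,1\}}.
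\]
The lower bound holds for all piecewise constant inputs, including those planned with full knowledge of the initial state. The second mechanism attains it without knowing $\alpha$.
\end{enumerate}
The last statement is the main result. The threshold in the first one agrees with what the sampled-data theory~\cite{rebarber,logemann} suggests.

Section~\ref{sec2} presents the model and its critical rate. Section~\ref{sec3} constructs a predictor. Section~\ref{sec4} gives the triggering mechanisms and the three theorems. Section~\ref{sec5} evaluates two traffic scenarios, and Section~\ref{sec6} lists the remaining questions.

\section{Mixed-Autonomy Traffic PDE Model}\label{sec2}
We take the model from~\cite{source}. For HVs ($c={\rm h}$) and AVs ($c={\rm a}$), the density $\rho_c$ and speed $v_c$ on $[0,L]$ obey
\begin{align}
\partial_t\rho_c+\partial_x(\rho_cv_c)&=0,\\
(\partial_t+v_c\partial_x)(v_c-V_{e,c})&=(V_{e,c}-v_c)/\tau_c .
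\end{align}
At $x=0$, both densities and the total flow keep their equilibrium values. At $x=L$, the total flow is actuated.

\subsection{Spacing policies and linearization}
The desired speed is $V_{e,c}=V_c(1-(AO/\overline{AO}_c)^{\gamma_c})$. The area occupancy $AO$ is proportional to $s_{\rm h}\rho_{\rm h}+s_{\rm a}\rho_{\rm a}$, where $s_{\rm h},s_{\rm a}$ are the spacings. Fix an equilibrium with positive densities and positive speeds $v_{\rm h}^\star\ne v_{\rm a}^\star$, mark deviations by tildes, and put
\[
b_c=\frac{\gamma_c\rho_c^\star(V_c-v_c^\star)}{s_{\rm h}\rho_{\rm h}^\star+s_{\rm a}\rho_{\rm a}^\star},\quad
\eta_c=\rho_c^\star\tilde v_c+b_c(s_{\rm h}\tilde\rho_{\rm h}+s_{\rm a}\tilde\rho_{\rm a}).
\]
The linearized equations for $\mathbf z=(\tilde\rho_{\rm h},\tilde\rho_{\rm a},\eta_{\rm h},\eta_{\rm a})^{\mathsf T}$ are
\begin{gather}
\mathbf z_t+\mathbf J\mathbf z_x=-\diag(0,0,\tau_{\rm h}^{-1},\tau_{\rm a}^{-1})\,\mathbf z,\label{lin}\\
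\mathbf J=\begin{pmatrix}
v_{\rm h}^\star-b_{\rm h}s_{\rm h}&-b_{\rm h}s_{\rm a}&1&0\\
-b_{\rm a}s_{\rm h}&v_{\rm a}^\star-b_{\rm a}s_{\rm a}&0&1\\
0&0&v_{\rm h}^\star&0\\0&0&0&v_{\rm a}^\star
\end{pmatrix}.\nonumber
\end{gather}
The eigenvalues of $\mathbf J$ are $\lambda_1=v_{\rm h}^\star$, $\lambda_3=v_{\rm a}^\star$, and the two roots of $\sum_cb_cs_c/(v_c^\star-\lambda)=1$. One root, $\lambda_2$, lies strictly between $\lambda_1$ and $\lambda_3$. The other, $\lambda_4$, lies below both. Traffic is congested when $\lambda_4<0$.

\subsection{Congested traffic analysis}
We study the boundary control system
\begin{align}
\w_t+\Lambda(x)\w_x&=\Sigma(x)\w,\qquad \w(\cdot,0)=\w_0,\label{sys1}\\
\w^+(0,t)&=Qw^-(0,t),\\
w^-(L,t)&=R\w^+(L,t)+U(t),\label{sys3}
\end{align}
where $\w=(\w^+,w^-)\in\R^n\times\R$, $\Lambda=\diag(\lambda_1,\dots,\lambda_{n+1})$, $Q=(q_i)$ is a column and $R=(r_i)$ is a row. The measurement is $y(t)=w^-(0,t)$. The following assumption is in force throughout.

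\begin{ass}\label{ass}
$\Lambda$ and $\Sigma$ are $C^\infty$ on $[0,L]$. At every $x$, the speeds $\lambda_1,\dots,\lambda_n$ are positive and distinct, $\lambda_{n+1}<0$, and $\Sigma$ has zero diagonal.
\end{ass}

The zero diagonal is a normalization, obtained by rescaling each component. Define
\[
\varphi_i(x)=\int_0^x\frac{d\xi}{\lambda_i(\xi)},\qquad \theta_0=-\varphi_{n+1}(L),
\]
and, for $1\le i\le n$,
\[
\theta_i=\varphi_i(L),\qquad D_i=\theta_0+\theta_i,\qquad a_i=r_iq_i.
\]
Thus $D_i$ and $a_i$ are the duration and the gain of the $i$th round trip. Let $\underline\theta$ and $\bar\theta$ be the least and the largest of $\theta_1,\dots,\theta_n$, and let $t_f=\theta_0+\bar\theta$.

\begin{lem}\label{lem:traffic}
For a congested equilibrium, define
\begin{align*}
\mathcal N(\lambda)={}&(v_{\rm h}^\star-v_{\rm a}^\star)(2\lambda-v_{\rm h}^\star-v_{\rm a}^\star)\\
&+(s_{\rm a}-s_{\rm h})\textstyle\sum_cb_c(\lambda-v_c^\star),\\
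\pi_i={}&\lambda_i\mathcal N(\lambda_i)\big/\textstyle\prod_{j\ne i}(\lambda_i-\lambda_j),
\end{align*}
and $\delta_1=1/(\tau_{\rm h}v_{\rm h}^\star)$, $\delta_3=1/(\tau_{\rm a}v_{\rm a}^\star)$, $\delta_2=\delta_4=0$. If $\pi_4\ne0$, the linearized traffic model has the form~\eqref{sys1}--\eqref{sys3} with $n=3$, $y=\rho_{\rm h}^\star\tilde v_{\rm h}(0,\cdot)$, and
\begin{equation}\label{gains}
a_i=-\e^{-\delta_iL}\pi_i/\pi_4 .
\end{equation}
\end{lem}
\begin{proof}
The inlet conditions say that $\mathbf z(0,t)$ is a multiple of $\mathbf z_{\rm in}=(0,0,1,-1)^{\mathsf T}$. The total flow deviation is $\mathbf c\mathbf J\mathbf z$, with $\mathbf c=(1,1,0,0)$. Block inversion gives
\[
\mathbf c(\lambda-\mathbf J)^{-1}\mathbf z_{\rm in}=\mathcal N(\lambda)\big/\textstyle\prod_j(\lambda-\lambda_j).
\]
Expand $\mathbf z_{\rm in}=\sum_iq_i\mathbf e_i$ in eigenvectors of $\mathbf J$. Taking residues yields $q_i\mathbf c\mathbf J\mathbf e_i=\pi_i$. Since $\pi_4\neq0$, we may normalize $q_4=1$.

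Set $\mathbf z=\sum_i\e^{-\delta_ix}w_i\mathbf e_i$. The source matrix in~\eqref{lin} annihilates $\mathbf e_2$ and $\mathbf e_4$, and the coordinates along $\mathbf e_1,\mathbf e_3$ are multiples of $\eta_{\rm h},\eta_{\rm a}$. Hence the exponential factors remove the diagonal source terms. Dividing the outlet condition by $\pi_4$ gives~\eqref{sys3} with $r_i=-\e^{-\delta_iL}\mathbf c\mathbf J\mathbf e_i/\pi_4$.
\end{proof}

\subsection{Critical decay rate and update exponent}
The critical rate is
\begin{equation}\label{critical}
\begin{gathered}
\os=-\sup\{\re s:\Delta(s)=0\},\\
\Delta(s)=1-\sum_{i=1}^na_i\e^{-sD_i},
\end{gathered}
\end{equation}
with $\os=+\infty$ if $\Delta$ has no zeros. For $n=1$ it equals $D_1^{-1}\ln(1/|a_1|)$. In general, the triangle inequality gives
\begin{equation}\label{suff}
\textstyle\sum_i|a_i|\e^{\nu D_i}<1\ \Longrightarrow\ \os>\nu .
\end{equation}

A \emph{signal} is a function in $L^2_\loc(\R)$ that vanishes for $t<0$. We write $\|\cdot\|$ for the norm of $L^2(0,L)$ and set
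\[
|z|_t=\|z\|_{L^2(t,t+1)},\qquad \|z\|_{\nu,T}=\|\e^{\nu t}z\|_{L^2(0,T)}.
\]
A signal $U$ is \emph{held} if it is piecewise constant, with a finite number $N_U(T)$ of jumps in every interval $[0,T]$. Its \emph{update exponent} is
\begin{equation}
\hh(U)=\limsup_{T\to\infty}\frac{\ln(1+N_U(T))}{T}.
\end{equation}
Every Zeno-free ETC with a zero-order hold produces a held input, and a dwell-time implies $\hh(U)=0$.

We use the standard well-posedness theory~\cite{bastin}. For $\w_0\in L^2$ and any signal $U$, system~\eqref{sys1}--\eqref{sys3} has a unique solution in $C([0,\infty);L^2)$ with traces in $L^2_\loc$. On bounded time intervals, the solution and its traces depend continuously on $(\w_0,U)$ and are limits of classical ones. They grow at most exponentially if $U$ has compact support.

Let $(\T_\theta z)(t)=z(t-\theta)$, and define
\[
\A_0=\textstyle\sum_ia_i\T_{\theta_i},\qquad \A=\T_{\theta_0}\A_0=\sum_ia_i\T_{D_i}.
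\]
The series $(1-\A)^{-1}=\sum_{k\ge0}\A^k$ is locally finite on signals. The constant $C$ may change from line to line.

\begin{lem}\label{lem:inv}
If $\nu<\os$, then $\|(1-\A)^{-1}z\|_{\nu,T}\le C\|z\|_{\nu,T}$ for all signals $z$ and all $T\le\infty$. If $z$ is held, then $(1-\A)^{-1}z$ is held and has at most $C(1+T)^nN_z(T)$ jumps in $[0,T]$.
\end{lem}
\begin{proof}
By Plancherel's theorem and causality, the first claim follows from $\inf_{\re s\ge-\nu}|\Delta(s)|>0$. Suppose that $\Delta(s_j)\to0$ in this half-plane. Since $\Delta\to1$ as $\re s\to\infty$, we may assume that $\re s_j\to x_0\ge-\nu$. We may also assume that $\Delta(\cdot+\ii\operatorname{Im}s_j)$ converges locally uniformly. The limit vanishes at $x_0$ and tends to $1$ at $+\infty$. By Hurwitz's theorem, $\Delta$ has zeros with real parts tending to $x_0$, which contradicts $\nu<\os$.

For the second claim, at most $C(1+T)^n$ combinations of the $D_i$ with nonnegative integer coefficients lie in $[0,T]$.
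\end{proof}

\section{Boundary Controller Design}\label{sec3}
This section reduces the plant to a scalar equation and derives a predictor from it.

\subsection{Transformation to a difference equation}
The next representation is of the type found in~\cite{auriol}. We derive it from the classical Birkhoff expansion~\cite{birkhoff}, because we need the precise regularity of its terms. A function is called \emph{piecewise smooth} if it has finitely many break points and is $C^\infty$ up to them from each side.

\begin{lem}\label{lem:io}
There is a piecewise smooth function $g$, supported in $[0,t_f]$, such that every solution satisfies
\begin{equation}\label{io}
(1-\A)y=g*y+\T_{\theta_0}U+f .
\end{equation}
Here $f=f_0+f_1$, where both terms depend only on $\w_0$, are supported in $[0,t_f]$, and satisfy
\[
\|f_0\|_{L^2(\R)}+\|f_1\|_{H^1(\R)}\le C\|\w_0\|.
\]
The function $f_0$ is a linear combination of the components of $\w_0$, each transported to a subinterval of $[0,t_f]$ by a smooth change of variable and extended by zero.
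\end{lem}
\begin{proof}
By causality we may assume that $U$ has compact support. Put $\mathbf B=\Lambda^{-1}\Sigma$. Let $\Phi(x,\xi,s)$ solve
\[
\partial_x\Phi=(\mathbf B-s\Lambda^{-1})\Phi,\qquad\Phi(\xi,\xi,s)=\mathrm{Id},
\]
and let $\Phi_0=\diag(\e^{-s(\varphi_i(x)-\varphi_i(\xi))})$. Take the Laplace transform of~\eqref{sys1}, solve it starting from $x=0$, and insert the result into~\eqref{sys3}. This gives $(\Delta-\hat g)\hat y=\e^{-s\theta_0}\hat U+\hat f$, where
\begin{align*}
\hat g&=\e^{-s\theta_0}(R,-1)\,(\Phi-\Phi_0)(L,0,s)\tbinom Q1,\\
\hat f&=\e^{-s\theta_0}(R,-1)\int_0^L\Phi(L,\xi,s)\Lambda^{-1}(\xi)\w_0(\xi)\,d\xi .
\end{align*}
Define $\hat f_0$ by using $\Phi_0$ in place of $\Phi$. The substitutions $t=\theta_0+\varphi_i(L)-\varphi_i(\xi)$ give the stated form of $f_0$.

By Gronwall's inequality, the entire function $\e^{-s\theta_0}\Phi(L,\xi,s)$ is bounded by $C\max\{1,\e^{-t_f\re s}\}$. The same holds with $\Phi_0$. The Paley--Wiener theorem therefore gives the supports.

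For the regularity, let $P_0=\mathrm{Id}$ and choose smooth matrices $P_l(x)$ such that
\[
\Lambda^{-1}P_{l+1}-P_{l+1}\Lambda^{-1}=\mathbf BP_l-P_l'.
\]
Since the speeds are distinct, this determines the off-diagonal part of $P_{l+1}$ whenever the right side has zero diagonal. That is the case for $l=0$. We ensure it at the next step by integrating $\diag P_{l+1}'=\diag(\mathbf BP_{l+1})$, whose right side involves only off-diagonal entries of $P_{l+1}$.

Let $P=\sum_{l=0}^{M+1}s^{-l}P_l$. On the imaginary axis, $P\Phi_0$ solves the differential equation for $\Phi$ up to $O(|s|^{-M-1})$, and $\Phi$ is bounded. Variation of constants gives, as $|s|\to\infty$ on that axis and uniformly in $\xi$,
\[
\Phi(L,\xi,s)=P(L,s)\Phi_0(L,\xi,s)P(\xi,s)^{-1}+O(|s|^{-M-1}).
\]
Hence $\hat g$ is a combination of the functions $\e^{-sD}(s+1)^{-l}$, with $1\le l\le M$ and $D\in\{0,D_1,\dots,D_n\}$, up to $O(|s|^{-M-1})$. So $g$ is a combination of the corresponding shifts of $t^{l-1}\e^{-t}\mathbf 1_{t>0}$, plus a $C^{M-1}$ function. As $M$ is arbitrary, $g$ is piecewise smooth. For $M=1$ we obtain
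\[
\Phi-\Phi_0=s^{-1}\big(P_1(L)\Phi_0-\Phi_0P_1(\xi)\big)+O(|s|^{-2}).
\]
The substitutions above and Plancherel's theorem now bound $(1+|s|)\hat f_1$ in $L^2(\ii\R)$ by $C\|\w_0\|$.
\end{proof}

\subsection{Recovery of the state}
Decay of the boundary signals and decay of the state imply each other, by two standard energy estimates.

\begin{lem}\label{lem:state}
Every solution satisfies
\begin{align}
\|\w(\cdot,t)\|&\le C\|y\|_{L^2(t-\bar\theta,\,t+\theta_0)},&&t\ge\bar\theta,\label{obs}\\
|y|_t+|U|_t&\le C\sup_{t\le t'\le t+1}\|\w(\cdot,t')\|,&&t\ge0.\label{trace}
\end{align}
\end{lem}
\begin{proof}
It suffices to treat classical solutions. Let $W(x)$ be the integral of $|\w(x,\cdot)|^2$ over the time interval
\[
J(x)=[\,t-\bar\theta+\max_i\varphi_i(x),\ t+\theta_0+\varphi_{n+1}(x)\,].
\]
Differentiate $W$ using $\w_x=\mathbf B\w-\Lambda^{-1}\w_t$. Both endpoint terms are nonpositive, so $W'\le CW$ and $W(x)\le CW(0)$. Along characteristics,
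\begin{align*}
w_i(x,t)={}&w_i(0,t-\varphi_i(x))\\
&+\int_0^x(\mathbf B\w)_i\big(\xi,t-\varphi_i(x)+\varphi_i(\xi)\big)d\xi ,
\end{align*}
and the time argument of the integrand lies in $J(\xi)$. Squaring and integrating in $x$ gives $\|\w(\cdot,t)\|^2\le CW(0)$, which is~\eqref{obs}. For~\eqref{trace}, integrate over $[t,t+1]$ the identity
\begin{multline*}
\frac d{dt}\int_0^L(2x-L)\w^{\mathsf T}\Lambda^{-1}\w\,dx\\
=-L\big(|\w(0,t)|^2+|\w(L,t)|^2\big)+O(\|\w(\cdot,t)\|^2),
\end{multline*}
and use~\eqref{sys3}.
\end{proof}

\subsection{Output predictor}
Let $k_u$ solve the Volterra equation $k_u=g+g*k_u$ on $[0,\theta_0]$, and extend it by zero. Since $D_i>\theta_0$, the function $g+g*k_u+\A k_u-k_u$ vanishes on $(0,\theta_0)$. We write it as $\T_{\theta_0}k_y$. Both $k_u$ and $k_y$ are signals of bounded variation and compact support. From past inputs and measurements, the controller computes
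\begin{align}
F&=k_y*y+k_u*U,\\
d&=U+\A_0y+F,\label{defd}\\
e&=y-\T_{\theta_0}d.\label{defe}
\end{align}
Here $d(t)$ is a prediction of $y(t+\theta_0)$, and $e$ is the prediction error. All memories of the controller start from zero.

\begin{lem}\label{lem:pred}
For every input $U$, we have $e=f+k_u*f$ and
\begin{equation}\label{deq}
(1-\A)d=g*d+U+\A_0f+k_y*f .
\end{equation}
Moreover $F\in H^1_\loc$, and for each $\nu\in\R$ there is $C_1$, independent of $T$, such that
\begin{equation}\label{gain}
\|y\|_{\nu,T}+\|U\|_{\nu,T}+\|\dot F\|_{\nu,T}\le C_1(\|d\|_{\nu,T}+\|f\|_{\nu,T}).
\end{equation}
\end{lem}
\begin{proof}
The kernels are chosen so that
\begin{equation}\label{factor}
(1+k_u*)(1-\A-g*)=1-\T_{\theta_0}(\A_0+k_y*).
\end{equation}
Applying $1+k_u*$ to~\eqref{io} gives $y=\T_{\theta_0}d+f+k_u*f$, which is the formula for $e$. Insert this expression for $y$ into~\eqref{io} and use~\eqref{factor} again to get~\eqref{deq}. These two relations bound $y$ and $U$ in terms of $d$ and $f$. The derivatives of $k_u$ and $k_y$ are finite measures with compact support, which bounds $\dot F$ in terms of $y$ and $U$.
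\end{proof}

In particular, $e$ vanishes after time $t_f+\theta_0$. The continuous law $U=-\A_0y-F$ makes $d=0$, so by~\eqref{obs} it brings the state to zero in finite time. Thus $d$ is also the discrepancy between the applied input and this law. The term $F$ is regular and easy to sample. The reflected term $\A_0y$ is as rough as the state.

\section{Event-Triggered Controller Design}\label{sec4}
We give two mechanisms. The first samples only $F$, while the second also compensates the reflections.

\subsection{Dynamic triggering conditions}
Fix a target rate $\omega>0$, a parameter $\sigma>0$, and a checking period $0<\ell\le\underline\theta$. Let $T_j=j\ell$ and $I_j=[T_j,T_{j+1})$. Both mechanisms use the dynamic variable
\begin{equation}\label{mdyn}
\dot m=-2\omega m+e^2,\qquad m(0)=0,
\end{equation}
and the error budget $\varrho_j=\sigma\ell\,m(T_j)$. Thresholds driven by an output residual also appear in~\cite{baloul}.

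\begin{defi}[Periodic mechanism]\label{def1}
At time $T_j$, check whether
\[
|U(T_j^-)+F(T_j)|^2>\sigma m(T_j).
\]
If so, set $U=-F(T_j)$ on $I_j$. Otherwise keep $U=U(T_j^-)$ on $I_j$.
\end{defi}

\begin{defi}[Shaped mechanism]\label{def2}
Apply the input
\begin{equation}\label{shape}
U=-(1-\A)S,
\end{equation}
where the signal $S$ is built as follows. At time $T_j$ form
\[
\zeta_j(t)=(\A_0y)(t)+(\A S)(t)+F(T_j),\qquad t\in I_j,
\]
which involves only past values because $\ell\le\underline\theta$.
\begin{itemize}
\item If $\varrho_j=0$, set $S=0$ on $I_j$.
\item If $\varrho_j>0$, then for $N=1,2,\dots$ divide $I_j$ into cells at the times $t_0=T_j$ and
\[
t_{k+1}=\inf\Big\{t\in(t_k,T_{j+1}]:\min_{c\in\R}\int_{t_k}^t|\zeta_j-c|^2\ge\frac{\varrho_j}N\Big\},
\]
where $\inf\emptyset=T_{j+1}$. Let $N_j$ be the first $N$ that produces at most $N$ cells. On each cell of that division, let $S$ be the mean of $\zeta_j$.
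\end{itemize}
\end{defi}

By~\eqref{shape}, each jump of $S$ causes at most $n+1$ changes of $U$. The $n$ delayed changes cancel the reflections of the first one, in the manner of input shaping~\cite{singer}. Cutting an interval into cells of equal error is a standard device of free-knot approximation~\cite{devore}.

For a bounded interval $I$ and $N\ge1$, let $E_N(z;I)$ be the distance in $L^2(I)$ from $z$ to the step functions with at most $N$ jumps. Complex values are allowed. Clearly
\begin{equation}\label{sub}
E_{N+N'}(z+z';I)\le E_N(z;I)+E_{N'}(z';I).
\end{equation}
Averaging over $N$ equal cells gives the classical bounds
\begin{equation}\label{jackson}
\begin{aligned}
E_N(z;I)&\le |I|N^{-1}\|\dot z\|_{L^2(I)},\\
E_N(z;I)&\le CN^{-\alpha}\|z\|_{H^\alpha(I)},\quad 0<\alpha\le1 .
\end{aligned}
\end{equation}

\begin{lem}\label{lem:cells}
The shaped mechanism is well defined, and $\|\zeta_j-S\|_{L^2(I_j)}^2\le\varrho_j$. If $E_K(\zeta_j;I_j)^2<\varrho_j/2$, then $N_j\le2K+2$.
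\end{lem}
\begin{proof}
If $\varrho_j=0$, then $e$, $m$, $S$ and $U$ vanish on $[0,T_j)$. On that interval $y=\T_{\theta_0}(\A_0y+k_y*y)$, so $y=0$ there by the method of steps. Hence $\zeta_j=0$.

Let $\varrho_j>0$. Since step functions are dense in $L^2$, there is a $K$ as in the statement. Take a step function with at most $K$ jumps and squared error below $\varrho_j/2$, and run the rule with $N=2K+2$. At most $K$ cells contain a jump of this function in their interior. Every other cell, except possibly the last, contributes at least $\varrho_j/N$ to its squared error. So there are at most $K+N/2+1=N$ cells, and $N_j\le N$. Finally, the minimum in the triggering rule is continuous in $t$. Each accepted cell therefore contributes at most $\varrho_j/N_j$ to $\|\zeta_j-S\|^2_{L^2(I_j)}$.
\end{proof}

\subsection{Avoidance of Zeno phenomenon and exponential stability}
\begin{thm}\label{thm1}
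Let Assumption~\ref{ass} hold and let $\omega>0$. Use either the shaped mechanism or, if $\omega<\os$, the periodic mechanism. There is $\ell^\star>0$ such that, for all $\ell\in(0,\ell^\star]$ and $\sigma>0$, the following holds. For every $\w_0\in L^2$ the closed loop has a unique global solution, the input is held, and
\begin{equation}\label{ges}
\|\w(\cdot,t)\|+|U|_t+\sqrt{m(t)}\le C\e^{-\omega t}\|\w_0\|,\quad t\ge0,
\end{equation}
with $C$ independent of $\w_0$. Under the periodic mechanism, consecutive updates are at least $\ell$ apart.
\end{thm}
\begin{proof}
The input on $I_j$ is determined by the past and has finitely many jumps. For the shaped mechanism this follows from Lemma~\ref{lem:cells}. Induction on $j$ gives existence, uniqueness and the absence of Zeno behavior. The periodic mechanism updates only at the times $T_j$.

On $I_j$ put $\tilde F=F-F(T_j)$. Put also $\varepsilon=U+F(T_j)$ for the periodic mechanism and $\varepsilon=\zeta_j-S$ for the shaped one. In both cases
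\begin{equation}\label{budget}
\|\varepsilon\|_{L^2(I_j)}^2\le\varrho_j=\sigma\ell\,\e^{-2\omega T_j}\|e\|_{\omega,T_j}^2 .
\end{equation}
Equations~\eqref{defd} and~\eqref{defe} become
\begin{align}
(1-\A)d&=\varepsilon+\tilde F+\A_0e&&\text{(periodic)},\\
d&=\varepsilon+\tilde F&&\text{(shaped)}.\label{dshaped}
\end{align}
Fix $\nu>\omega$, with $\nu<\os$ in the periodic case, and let $T$ be a checking time. By Lemmas~\ref{lem:inv} and~\ref{lem:pred},
\[
\|d\|_{\nu,T}\le C_2\big(\|\varepsilon\|_{\nu,T}+\|\tilde F\|_{\nu,T}+\|f\|_{\nu,T}\big),
\]
with $C_2$ independent of $\ell$, $\sigma$ and $T$. The Cauchy--Schwarz inequality on each $I_j$ gives $\|\tilde F\|_{\nu,T}\le\ell\e^{\nu\ell}\|\dot F\|_{\nu,T}$. Choose $\ell^\star\le\underline\theta$ such that
\[
C_1C_2\,\ell^\star\e^{\nu\ell^\star}\le1/2 .
\]
Then~\eqref{gain} allows us to absorb the term $\tilde F$. For each $z\in\{d,y,U,\dot F\}$ we obtain
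\[
\|z\|_{\nu,T}\le C(\|\varepsilon\|_{\nu,T}+\|f\|_{\nu,T})\le C\e^{(\nu-\omega)T}\|f\|_{\omega,T}.
\]
The last step sums the geometric series arising from~\eqref{budget} and uses $e=f+k_u*f$. Taking for $T$ the first checking time after $t+1$ yields
\begin{equation}\label{window}
|d|_t+|y|_t+|U|_t+|\dot F|_t\le C\e^{-\omega t}\|f\|_{\omega,T}.
\end{equation}
By Lemma~\ref{lem:io}, $\|f\|_{\omega,\infty}\le C\|\w_0\|$. The bound on $\w$ now follows from~\eqref{obs} for $t\ge\bar\theta$, and from well-posedness for $t\le\bar\theta$. Finally, $m(t)=\e^{-2\omega t}\|e\|_{\omega,t}^2$.
\end{proof}

\begin{remark}
The right side of~\eqref{ges} is proportional to $\|\w_0\|$, so the estimate gives stability as well as convergence. It makes no claim about the auxiliary signal $S$, which may be unbounded. The jumps of $U$ are determined by the jumps of $S$ alone.
\end{remark}

\subsection{Number of control updates}
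We next count the updates of the shaped mechanism. Put $\kappa=\max\{\omega-\os,0\}$.

\begin{thm}\label{thm2}
Let $U$ be generated by the shaped mechanism under the conditions of Theorem~\ref{thm1}.
\begin{enumerate}
\item[(a)] If $\w_0\in H^\alpha(0,L)$ with $\alpha>0$, then
\[
\hh(U)\le\frac{\kappa}{\min\{\alpha,1\}}.
\]
No compatibility conditions on $\w_0$ are required.
\item[(b)] Let $\w_0\in L^2$. If some held input $U^\circ$ steers $\w_0$ with $\|\w^\circ(\cdot,t)\|=o(\e^{-\omega t})$, then $\hh(U)\le\max\{\kappa,\hh(U^\circ)\}$.
\end{enumerate}
\end{thm}
\begin{proof}
If $e=0$, then $U=0$. Otherwise, since $e$ has compact support, $\varrho_j=c\,\e^{-2\omega T_j}$ for some $c>0$ and all large $j$. Setting $N_j=0$ when $\varrho_j=0$, we have
\begin{equation}\label{count}
N_U(T)\le(n+1)\textstyle\sum_{T_j\le T}N_j .
\end{equation}
By~\eqref{dshaped}, $\zeta_j=d+S-F+F(T_j)$ on $I_j$. By~\eqref{deq} and~\eqref{shape},
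\begin{equation}\label{dS}
d+S=(1-\A)^{-1}(g*d+\A_0f+k_y*f).
\end{equation}
Fix a real number $\mu<\min\{\omega,\os\}$. By~\eqref{window}, both $\|d\|_{\mu,\infty}$ and $\|\dot F\|_{\mu,\infty}$ are finite.

(a) We may assume that $\alpha\le1$. Write $\zeta_j=z_0+z_1+F(T_j)$, where
\begin{align*}
z_0&=(1-\A)^{-1}\A_0f_0,\\
z_1&=(1-\A)^{-1}(g*d+\A_0f_1+k_y*f)-F.
\end{align*}
Since $g$ and $k_y$ have bounded variation, Lemma~\ref{lem:inv} gives $\|\dot z_1\|_{\mu,\infty}<\infty$. Hence $E_N(z_1;I_j)\le CN^{-1}\e^{-\mu T_j}$.

By Lemma~\ref{lem:io} and~\eqref{jackson}, $f_0$ is within $CN^{-\alpha}$ in $L^2$ of a step function with at most $CN$ jumps and support in $[0,t_f]$. Apply $(1-\A)^{-1}\A_0$ to this step function and use both parts of Lemma~\ref{lem:inv}. Together with~\eqref{sub}, this gives
\[
E_K(\zeta_j;I_j)\le CN^{-\alpha}\e^{-\mu T_j}
\]
for some $K\le C(1+T_j)^nN$. The right side is below $(\varrho_j/2)^{1/2}$ when $N$ is a large constant times $\e^{(\omega-\mu)T_j/\alpha}$. Lemma~\ref{lem:cells} and~\eqref{count} give $\hh(U)\le(\omega-\mu)/\alpha$. Now let $\mu$ increase to $\min\{\omega,\os\}$.

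(b) Let $d^\circ$ be the signal~\eqref{defd} that belongs to $U^\circ$. By~\eqref{trace}, $|d^\circ|_t=o(\e^{-\omega t})$. Combining~\eqref{deq} for $U^\circ$ with~\eqref{dS} gives
\[
d+S=d^\circ-(1-\A)^{-1}U^\circ+(1-\A)^{-1}g*(d-d^\circ).
\]
On $I_j$, the first term has norm $o(\varrho_j^{1/2})$. The second is a step function with at most $C(1+T_j)^nN_{U^\circ}(T_{j+1})$ jumps. The third term, minus $F$, is estimated like $z_1$. Hence, for large $j$,
\[
N_j\le C(1+T_j)^nN_{U^\circ}(T_{j+1})+C\e^{(\omega-\mu)T_j}.
\]
We conclude as in (a).
\end{proof}

\subsection{Lower bound for arbitrary held inputs}
We now show that the exponent in Theorem~\ref{thm2}(a) cannot be reduced. The idea is to filter~\eqref{io} so that only the modes associated with one zero of $\Delta$ remain. An input with few updates then approximates the filtered initial data by step functions too well. We first record two elementary limits on such approximation.

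\begin{lem}\label{lem:sat}
Let $I$ be a compact interval.
\begin{enumerate}
\item[(a)] If $z\in H^1(I)$ and $E_N(z;I)=o(1/N)$, then $z$ is constant.
\item[(b)] If $z$ is continuous and not identically zero on $I$, there is $c>0$ such that $E_N(\e^{\ii\Omega t}z;I)\ge c$ for all large $\Omega$ and all $N\le c\,\Omega$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Suppose that $\dot z\ne0$. Fix an integer $M$ such that $\|\dot z\|_{L^2(G)}\ge\frac12\|\dot z\|_{L^2(I)}$ whenever $|I\setminus G|\le|I|/M$. Split $I$ into $MN$ cells of length $\delta$, and let $z_N'$ be the cellwise mean of $\dot z$. Given a step function $Z$ with at most $N$ jumps, let $G$ be the union of the cells on which $Z$ is constant. On each cell, $z$ differs from an affine function of slope $z'_N$ by at most $\delta\|\dot z-z_N'\|_{L^2(\text{cell})}$ in norm. Therefore
\[
\delta^{-1}\|z-Z\|_{L^2(I)}\ge12^{-1/2}\|z_N'\|_{L^2(G)}-\|\dot z-z_N'\|_{L^2(I)}.
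\]
Since $z_N'\to\dot z$ in $L^2$, this gives $\liminf_NNE_N(z;I)>0$, a contradiction.

(b) Take a subinterval on which $|z|\ge c_0>0$ and fill it with cells of length $2\pi/\Omega$. If $c$ is small, at least half of these cells contain no jump. On each of them, the squared distance from $\e^{\ii\Omega t}z$ to the constants is at least $(c_0^2-o(1))2\pi/\Omega$, by uniform continuity. Summing over these cells proves the claim.
\end{proof}

For $p>0$, let $X^p$ be the space of all $z\in L^2_\loc(\R)$ such that $E_N(z;I)=O(N^{-p})$ on every bounded interval $I$. This space is linear and shift invariant, and $H^1_\loc\subset X^1$. We say that a signal $z$ \emph{has rate $\omega$} if $|z|_t=O(\e^{-\omega t})$.

\begin{lem}\label{lem:filter}
Let $\omega>\os$, $h>0$ and $0<p<(\omega-\os)/h$. There are distinct real numbers $t_\beta$ and complex coefficients $\psi_l(\beta)$, with $l\ge0$ and $\beta$ in a countable set, that have the following properties.
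\begin{enumerate}
\item[(a)] $\psi_0=0$ and $\psi_1\not\equiv0$. For every bounded interval $I$, $\sum_{t_\beta\in I}|\psi_l(\beta)|<\infty$.
\item[(b)] For signals $z$ of rate $\omega$, the series
\[
(\Psi_lz)(t)=\textstyle\sum_\beta\psi_l(\beta)z(t+t_\beta)
\]
converges absolutely in $L^2_\loc(\R)$, and $\Psi_l(1-\A)z=\Psi_{l-1}z$ for $l\ge1$.
\item[(c)] If $z$ is held, has rate $\omega$, and satisfies $N_z(T)=O(\e^{hT})$, then $\Psi_lz\in X^p$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose $\epsilon>0$ and a zero $s_0$ of $\Delta$ such that
\begin{equation}\label{kprime}
\kappa':=\omega+\re s_0-\epsilon\ \ge\ p(h+n\epsilon).
\end{equation}
The additive group generated by $D_1,\dots,D_n$ is free of some rank $n'\le n$. Let $\beta\mapsto t_\beta$ be an isomorphism from $\mathbb Z^{n'}$ onto this group, and write $D_i=t_{\beta_i}$. For $\vartheta\in\R^{n'}$ put
\[
\Delta(s,\vartheta)=1-\textstyle\sum_ia_i\e^{-sD_i+\ii\beta_i\cdot\vartheta}.
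\]
Let $\mathcal C$ be a circle about $s_0$, of radius at most $\epsilon$, whose closed disc contains no other zero of $\Delta$. Let $\chi\ge0$ be a smooth function of integral one, supported so close to $\vartheta=0$ that $\Delta(s,\vartheta)\ne0$ on $\mathcal C\times\operatorname{supp}\chi$. Define
\begin{equation}\label{psi}
\psi_l(\beta)=\frac1{2\pi\ii}\oint_{\mathcal C}\int_{\R^{n'}}
\frac{\chi(\vartheta)\,\e^{-st_\beta+\ii\beta\cdot\vartheta}}{\Delta(s,\vartheta)^l}\,d\vartheta\,ds .
\end{equation}
Cauchy's theorem gives $\psi_0=0$. For $l=1$ and $\vartheta=0$, the residue of $\e^{-st_\beta}/\Delta(s)$ at $s_0$ is $\e^{-s_0t_\beta}$ times a nonzero polynomial in $t_\beta$. It is therefore nonzero for some $\beta$. By continuity in $\vartheta$, we have $\psi_1(\beta)\neq0$ for this $\beta$ once the support of $\chi$ is small enough.

Integration by parts in $\vartheta$ gives, for every $M$,
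\[
|\psi_l(\beta)|\le C_{l,M}(1+|\beta|)^{-M}\e^{-t_\beta\re s_0+\epsilon|t_\beta|}.
\]
This completes the proof of (a).

Let $z$ have rate $\omega$ and let $I$ be bounded. The term of $\Psi_lz$ with index $\beta$ vanishes on $I$ if $t_\beta<-\sup I$. Otherwise its norm in $L^2(I)$ is at most
\begin{equation}\label{term}
C(1+|\beta|)^{-M}\e^{-\kappa't_\beta}.
\end{equation}
So the series converges absolutely. By~\eqref{psi},
\[
\psi_l(\beta)-\textstyle\sum_ia_i\psi_l(\beta+\beta_i)=\psi_{l-1}(\beta),
\]
and a shift of the summation index proves (b).

For (c), keep only the terms with $t_\beta\le T$ and $|\beta|\le\e^{\epsilon T}$. Their sum is a step function with at most $C\e^{(h+n\epsilon)T}$ jumps in $I$. By~\eqref{term} with $M\ge n+\kappa'/\epsilon$, the remaining terms have total norm at most $C\e^{-\kappa'T}$. Since $T$ is arbitrary, \eqref{kprime} gives $\Psi_lz\in X^p$.
\end{proof}

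The next lemma removes the in-domain couplings from the problem. It is also the reason why smoothness beyond $H^1$ does not lower the exponent.

\begin{lem}\label{lem:nec}
In the setting of Lemma~\ref{lem:filter}, let~\eqref{io} hold with signals $y,U$ of rate $\omega$, where $U$ is held and $N_U(T)=O(\e^{hT})$. Let $f\in H^k(\R)$ be a compactly supported signal, with $k\ge0$ an integer. If $k=0$ or $p>1$, then
\[
\Psi_1f^{(k)}\in X^{\min\{p,1\}}.
\]
\end{lem}
\begin{proof}
The operators $\Psi_l$ commute with convolution by $g$. Applying them to~\eqref{io} gives
\[
\Psi_{l-1}y=g*\Psi_ly+\Psi_l(\T_{\theta_0}U+f).
\]
Start from $\Psi_0y=0$ and iterate. With $g^{*l}$ the $l$-fold convolution, we obtain
\[
0=\sum_{l=0}^kg^{*l}*\Psi_{l+1}(\T_{\theta_0}U+f)+g^{*(k+1)}*\Psi_{k+1}y .
\]
Convolution by $g$ maps $H^j_\loc$ into $H^{j+1}_\loc$. Also $\Psi_lf\in H^k_\loc$, with $k$th derivative $\Psi_lf^{(k)}$. It follows that
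\begin{equation}\label{W}
\Psi_1f+W\in H^{k+1}_\loc,\quad W:=\sum_{l=0}^kg^{*l}*\Psi_{l+1}\T_{\theta_0}U .
\end{equation}
In particular, $W\in H^k_\loc$.

Let $\mathcal Y$ be the space of finite sums $Z+\sum_iG_i*Z_i$, where $Z,Z_i\in X^p$ and each $G_i$ is piecewise smooth with compact support. For $l\ge1$, $g^{*l}$ is such a kernel, so $W\in\mathcal Y$ by Lemma~\ref{lem:filter}(c). Each $G_i*Z_i$ lies in $H^1_\loc$, so $\mathcal Y\subset X^{\min\{p,1\}}$.

We claim that, for $p>1$, differentiation maps $\mathcal Y\cap H^1_\loc$ into $\mathcal Y$. Indeed, if $Z+\sum_iG_i*Z_i\in H^1_\loc$, then $Z\in H^1_\loc\cap X^p$. By Lemma~\ref{lem:sat}(a), $Z$ is constant. The derivative of $G_i$ is a finite sum of Dirac masses plus a piecewise smooth function, so $(G_i*Z_i)'\in\mathcal Y$. This proves the claim.

Applying the claim $k$ times gives $W^{(k)}\in\mathcal Y$. By~\eqref{W}, $\Psi_1f^{(k)}+W^{(k)}\in H^1_\loc\subset X^1$, and the lemma follows.
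\end{proof}

\begin{thm}\label{thm3}
Let Assumption~\ref{ass} hold and let $\alpha\ge0$. There is a dense $G_\delta$ set of initial states in $H^\alpha((0,L);\R^{n+1})$ with the following property. For every $\omega>\max\{\os,0\}$, every held input $U$ that achieves $\|\w(\cdot,t)\|=O(\e^{-\omega t})$ satisfies
\begin{equation}\label{lower}
\hh(U)\ge\frac{\omega-\os}{\min\{\alpha,1\}}.
\end{equation}
For $\alpha=0$, the right side is read as $+\infty$.
\end{thm}
\begin{proof}
Fix such an $\omega$, and fix $h>0$ below the right side of~\eqref{lower}. For $M\in\mathbb N$, let $\mathcal Z_M$ be the set of $\w_0\in H^\alpha$ for which some held input achieves
\[
\|\w(\cdot,t)\|\le M\e^{-\omega t},\quad N_U(t)\le M\e^{ht}\quad\text{for all }t\ge0 .
\]
It suffices to show that each $\mathcal Z_M$ is closed and has empty interior. Indeed, we then remove these sets for all rational $\omega$ and $h$. An input that violates~\eqref{lower} for a real $\omega$ also violates it for a slightly smaller rational one.

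\emph{Step 1: closedness.} Take a convergent sequence in $\mathcal Z_M$. By~\eqref{trace}, the corresponding inputs are bounded in $L^2_\loc$. Pass to a subsequence along which they converge weakly and, for each $j$, their $j$th jump time converges in $[0,\infty]$. A missing jump is placed at $\infty$. The bound on $N_U$ says that the $j$th jump time is at least $h^{-1}\ln(j/M)$, and this passes to the limit. The weak limit is constant between consecutive limit times, so it is held and obeys the same bound. The states converge weakly at each time, so the decay bound is preserved as well.

\emph{Step 2: realization of the forcing term.} Suppose that some $\mathcal Z_M$ has an interior point. The union $\bigcup_M\mathcal Z_M$ is a linear space, so it is then all of $H^\alpha$. Let $Y$ be the Banach space of real $f\in H^\alpha(\R)$ supported in $[0,\theta_0]$. For $f\in Y$, let $\w_0$ be the state reached from rest at time $\theta_0$ under the input $f$. Then $\w_0\in H^\alpha$. For integer $\alpha$ this follows by differentiating in time and using $\w_x=\mathbf B\w-\Lambda^{-1}\w_t$. For other $\alpha$ it follows by interpolation.

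Let $y$ be the output produced from $\w_0$ by an input $U$. Then the input $f+\T_{\theta_0}U$, applied from rest, produces the output $\T_{\theta_0}y$, because no signal reaches $x=0$ before time $\theta_0$. Writing~\eqref{io} for this trajectory and shifting by $\theta_0$ shows that $y$ and $U$ satisfy~\eqref{io} with the given $f$.

Now put $k=\lfloor\alpha\rfloor$ and choose $p$ with
\[
\min\{\alpha,1\}<p<(\omega-\os)/h .
\]
Then $k=0$ or $p>1$, and $p':=\min\{p,1\}$ satisfies $p'>\alpha-k$. Since $\w_0\in\bigcup_M\mathcal Z_M$, estimate~\eqref{trace} and Lemma~\ref{lem:nec} give
\begin{equation}\label{all}
\Psi_1f^{(k)}\in X^{p'}\quad\text{for all }f\in Y.
\end{equation}

\emph{Step 3: oscillating data.} By Lemma~\ref{lem:filter}(a), $\sum_\beta\psi_1(\beta)\delta_{t_\beta}$ is a nonzero locally finite measure. Hence there are $u\in C_c^\infty(0,\theta_0)$ and a compact interval $I$ on which the continuous function $\Psi_1u$ is not identically zero.

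The map $f\mapsto\Psi_1f^{(k)}$ is bounded from $Y$ to $L^2(I)$. The sets on which $\sup_NN^{p'}E_N(\Psi_1f^{(k)};I)\le j$, $j\in\mathbb N$, are therefore closed. By~\eqref{all} they cover $Y$, so one of them contains a ball by Baire's theorem. Using~\eqref{sub} and homogeneity, we get
\begin{equation}\label{ub}
E_N(\Psi_1f^{(k)};I)\le CN^{-p'}\|f\|_{H^\alpha}
\end{equation}
for all $N$ and all $f\in Y$. Splitting into real and imaginary parts extends this to complex $f$.

By simultaneous Diophantine approximation, there is a sequence $\Omega\to\infty$ along which $\e^{\ii\Omega D_i}\to1$ for all $i$. The numbers $t_\beta$ constructed in Lemma~\ref{lem:filter} are integer combinations of the $D_i$, so $\e^{\ii\Omega t_\beta}\to1$ for each $\beta$. Take $f=\e^{\ii\Omega t}u$. Then $\|f\|_{H^\alpha}=O(\Omega^\alpha)$, and dominated convergence gives
\[
\Psi_1f^{(k)}=(\ii\Omega)^k\e^{\ii\Omega t}\big(\Psi_1u+o(1)\big)
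\]
uniformly on $I$. Apply Lemma~\ref{lem:sat}(b) and~\eqref{ub} with $N=\lfloor c\,\Omega\rfloor$. We obtain $\Omega^k=O(\Omega^{\alpha-p'})$, which contradicts $p'>\alpha-k$.
\end{proof}

\begin{cor}\label{cor}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] For $\alpha>0$, $\omega>\max\{\os,0\}$ and every $\w_0$ in the set of Theorem~\ref{thm3},
\[
\min\{\hh(U):\|\w(\cdot,t)\|=O(\e^{-\omega t})\}=\frac{\omega-\os}{\min\{\alpha,1\}},
\]
where $U$ ranges over the held inputs. The shaped mechanism attains the minimum.
\item[(b)] Exponential stabilization with a dwell-time is possible if and only if $\os>0$. In that case the supremum of the achievable rates is $\os$. If $\os\le0$, a generic initial state cannot be steered to zero exponentially by any held input with a dwell-time, even if the rate and the dwell-time may depend on that state.
\end{enumerate}
\end{cor}
\begin{proof}
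Part (a) combines Theorems~\ref{thm1}--\ref{thm3}. For (b), Theorem~\ref{thm1} provides every rate in $(0,\os)$. A dwell-time implies $\hh(U)=0$, so Theorem~\ref{thm3} excludes every positive rate above $\os$.
\end{proof}

\section{Numerical Examples}\label{sec5}
We evaluate~\eqref{gains} for two scenarios of~\cite{source}. All numbers come from the closed-form expressions, and no simulation is involved.

\subsection{Parameter settings}
Both scenarios have $L=1$~km, $(\rho_{\rm h}^\star,\rho_{\rm a}^\star)=(110,95)$~veh/km, $(V_{\rm h},V_{\rm a})=(80,60)$~km/h, $(\tau_{\rm h},\tau_{\rm a})=(30,60)$~s, $(\gamma_{\rm h},\gamma_{\rm a})=(2.5,2)$ and $s_{\rm h}=8$~m. They differ in the spacing of the AVs. We use the equilibrium speeds as reported in~\cite{source}. Table~\ref{tab} lists the resulting gains and delays.

\begin{table}[ht]
\centering
\caption{Round-trip gains and delays for two spacing policies}\label{tab}
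\begin{tabular}{ccc}
\hline\hline
 & $s_{\rm a}=15$ m & $s_{\rm a}=12$ m\\
\hline
$v_{\rm h}^\star,\ v_{\rm a}^\star$ (km/h) & $32,\ 15$ & $48,\ 28$\\
$\lambda_2,\ \lambda_4$ (km/h) & $25.01,\ -79.47$ & $39.55,\ -34.52$\\
$a_1$ & $0.0552$ & $0.3938$\\
$a_2$ & $-0.1424$ & $-0.6431$\\
$a_3$ & $-0.0220$ & $-0.3700$\\
$D_1$ (s) & $157.80$ & $179.28$\\
$D_2$ (s) & $189.23$ & $195.29$\\
$D_3$ (s) & $285.30$ & $232.85$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Effect of the spacing policy}
For $s_{\rm a}=15$~m, condition~\eqref{suff} holds with $\nu=7.6\times10^{-3}\,\mathrm s^{-1}$. The periodic mechanism therefore attains this rate with a uniform dwell-time, while measuring only the inlet speed of the HVs.

For $s_{\rm a}=12$~m, put $s_1=0.0016+0.176\,\ii$. Direct evaluation gives $|\Delta(s_1)|<0.02$ and $|\Delta'(s_1)|>190$. In the right half-plane, $|\Delta''|\le\sum_i|a_i|D_i^2<6\times10^4$. On the circle $|s-s_1|=5\times10^{-4}$, it follows that
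\[
|\Delta(s)-\Delta'(s_1)(s-s_1)|<0.03<|\Delta'(s_1)(s-s_1)|.
\]
By Rouch\'e's theorem, $\Delta$ has a zero inside this circle. Together with~\eqref{suff}, this gives
\[
-1.8\times10^{-3}\,\mathrm s^{-1}<\os<-10^{-3}\,\mathrm s^{-1}.
\]
By Corollary~\ref{cor}(b), no ETC with a dwell-time makes all solutions of this linearized model converge exponentially. Thus the conclusions of Theorems~2 and~3 of~\cite{source} cannot hold together for all initial states at every congested equilibrium, and a condition such as $\os>0$ is required. The obstruction acts on the time scale $1/|\os|>550$~s, which is longer than the $450$~s simulated there. The shaped mechanism does stabilize this equilibrium, and for generic $H^1$ data it does so with the least possible update exponent $\omega+|\os|$.

\section{Conclusion and Future Work}\label{sec6}
For linear hyperbolic systems with smooth coefficients, distinct speeds and one actuated upstream wave, the boundary reflections determine the asymptotic cost of holding the input. Every positive rate below $\os$ is achievable by periodic output-feedback ETC with a dwell-time. Every higher positive rate is achievable without Zeno behavior, and above $\os$ the least update exponent for generic $H^\alpha$ data is $(\omega-\os)/\min\{\alpha,1\}$.

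Several questions remain. At $\omega=\os>0$, Theorem~\ref{thm2} gives subexponentially many updates for data in $H^\alpha$, $\alpha>0$, but we have not decided whether a dwell-time is possible. Both controllers use a continuously available measurement and exact model parameters, and robustness to errors in the wave speeds is not claimed. The nonlinear traffic model and systems with several upstream waves also remain to be treated.

\end{document}
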